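\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ter}[thm]{Terminology}
\newtheorem{nota}[thm]{Notation}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cat}[1]{\textup{\textsf{#1}}}
\newcommand{\M}{\cat{M}}
\newcommand{\FS}{\cat{FinStoch}}
\newcommand{\cau}{\cat{Cau}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fun}{\longrightarrow}
\newcommand{\moi}{\mathbf{I}}
\newcommand{\mi}{\smallsetminus}
\newcommand{\yes}{\mathsf{t}}
\newcommand{\no}{\mathsf{f}}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
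\DeclareMathOperator{\pa}{pa}

\title[A dichotomy for causal inequalities]{Markov categories, hidden variables, and a dichotomy for causal inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the observable consequences of a directed acyclic graph with hidden variables depend on the Markov category in which it is interpreted. We consider all Markov categories that contain the stochastic matrices faithfully and allow case distinctions on finite sets. Observed variables are finite, and hidden variables may be arbitrary objects. There turn out to be two possibilities only. Either, for every graph, the realizable distributions are exactly the classical ones; or, for every graph, the strictly positive realizable distributions are exactly those of the nested Markov model, so that all inequality constraints on them disappear. The same holds for families of joint interventional distributions. Thus, in these categories, the single inequality $P(x,y)\le P(y\,|\,do(x))$ for two binary variables implies every constraint of every hidden variable graph, and none of them has exactly the quantum correlations. Fritz's causality axiom, and hence the existence of conditionals, forces the first possibility. His positivity axiom enforces all classical constraints on supports, but is compatible with the second.
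\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A causal model based on a directed acyclic graph (DAG) has a syntax, which is a free Markov category, and a semantics, which is a functor into another Markov category \cite{Fong, JKZ, Fritz}. Yin and Zhang \cite{YZ} used this separation to ask which principles of causal reasoning are independent of the semantics. They obtained a generic do-calculus that is valid in all models, and proposed to view Pearl's calculus as this causal core combined with the non-causal laws of probability. Their rules are equalities, as is the categorical $d$-separation criterion of \cite{FK}.

When some variables are hidden, however, equalities are only a part of what a graph says. The equality constraints on a finite observed distribution define the nested Markov model \cite{TP, Evans, RERS}. The distributions that actually arise from hidden random variables generally form a smaller set, cut out by inequalities. These include Bell's inequalities \cite{Bell, CHSH} and the instrumental inequality \cite{Pearl}; if interventional distributions are considered as well, they include the bounds on unidentified effects \cite{Manski, BP}. It is natural to ask which of the inequalities are due to the graph and which to the semantics. One might expect a whole spectrum of answers. In physics, classical, quantum, and more general resources satisfy different inequalities on the same graph \cite{HLP}, and Markov categories are a very diverse class.

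We show that there is no such spectrum. To make the question meaningful, we assume that the Markov category $\M$ \emph{extends finite probability}: it contains the stochastic matrices faithfully, and its morphisms can be defined by cases on a finite set. The category may have many additional states on finite sets, and need not have conditionals or any representation of randomness by exogenous noise. Our main result, Theorem~\ref{thm:main}, says that for finite observed variables exactly one of the following holds.
\begin{itemize}
\item For every DAG, the observational and interventional distributions realizable in $\M$ are exactly the classical ones.
\item For every DAG, the strictly positive joint distributions realizable in $\M$, under any given family of interventions, are exactly those that satisfy the nested Markov equalities.
\end{itemize}
So one violation of one inequality on one graph, however slight, removes the inequalities of all graphs. Read in the other direction, a single inequality is as strong as all of them together. The simplest choice is the bound $P(x,y)\le P(y\,|\,do(x))$ for two binary variables. We also locate the dividing line among the axioms of categorical probability. The causality axiom of \cite{Fritz} implies all classical constraints. The weaker positivity axiom implies all classical constraints on supports, but does not imply any inequality that excludes a strictly positive nested Markov distribution.

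The proof associates a commutative ring of scalars with $\M$. From any nonclassical model, by reusing its mechanisms, we build a coin whose weight in this ring is a negative real number. From one such coin we then build a model of any strictly positive nested Markov distribution. A cancellation lemma turns equality of weights into equality of morphisms.

Several ingredients have precedents. The reuse of mechanisms is the inflation technique of \cite{WSF}, and Proposition~\ref{prop:cert} adapts the proof by Navascu\'es and Wolfe \cite{NW} that this technique is complete. If all states of $\M$ on finite sets are ordinary distributions, the first alternative is a variant of their theorem; a related result for graphons in distributive Markov categories is in \cite{Ack}. Signed hidden variables are known to reproduce all no-signalling correlations \cite{AB, AS}. Becsi and Hoban \cite{BH} conjecture that they reproduce the nested Markov model of any graph, and prove this for a class of tree-shaped networks. We need a statement of this kind over an arbitrary ring of scalars, and prove it as Lemma~\ref{lem:signed}. In these works the semantics is either chosen in advance or assumed to be ordinary on finite sets. To our knowledge, neither the absence of intermediate semantics nor the role of the causality axiom has been established before.

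Section~\ref{sec:cat} introduces the categories under study and their scalars. Section~\ref{sec:cau} describes causal models with hidden variables and the equalities that they always satisfy. We prove the dichotomy in Section~\ref{sec:main}, and in Section~\ref{sec:ineq} we draw its consequences and show that its restrictions are needed.

\section{Markov categories that extend finite probability}\label{sec:cat}

Recall from \cite{Fritz} that a \emph{Markov category} is a symmetric monoidal category in which every object $A$ has a duplicate $\delta_A: A\fun A\otimes A$ and a discard $\epsilon_A:A\fun\moi$. These form a cocommutative comonoid, are compatible with $\otimes$, and satisfy $\epsilon_B\circ f=\epsilon_A$ for every $f:A\fun B$. A \emph{state} is a morphism out of $\moi$, and a morphism is \emph{deterministic} if it commutes with duplicates. For a commutative semiring $S$, let $\FS_S$ be the Markov category of nonempty finite sets and matrices over $S$ whose columns sum to $1$. We write $\FS$ when $S=\R_{\ge0}$. An element $x\in X$ is identified with the deterministic state concentrated at $x$.

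\begin{defn}\label{def:ext}
A Markov category $\M$ \emph{extends finite probability} if it is equipped with a faithful strong Markov functor $\iota:\FS\fun\M$ such that, for every object $A$ and every nonempty finite set $X$, the morphisms
\[
1_A\otimes\iota(x):A\fun A\otimes\iota(X),\qquad x\in X,
\]
form a coproduct diagram.
\end{defn}

The second condition says that morphisms out of $A\otimes\iota(X)$ may be defined, and compared, \emph{by cases}. Examples include the categories of Markov kernels between measurable spaces or standard Borel spaces, and $\FS_S$ for every $S$ that contains $\R_{\ge0}$ as a subsemiring. We do not assume that $\iota$ is full. From now on $\M$ extends finite probability, and we suppress $\iota$ and the coherence isomorphisms.

\begin{ter}
The morphisms that come from $\FS$ are called \emph{ordinary}. A \emph{coin} is any state of $\M$ on $2=\{\no,\yes\}$. We write $u$ for the ordinary uniform state on a finite set, and $\chi_E:X\fun2$ for the indicator function of an event $E\subseteq X$.
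\end{ter}

Given $f_1,\dots,f_k:A\fun B$, let $[f_i]:A\otimes\{1,\dots,k\}\fun B$ be defined by cases. For a probability vector $\alpha$, the \emph{mixture} $\sum_i\alpha_if_i$ is $[f_i]\circ(1_A\otimes\alpha)$. Comparing by cases shows that composition and $\otimes$ preserve mixtures in each argument, and that mixtures of ordinary morphisms are the usual ones. If $g_j=\sum_i\beta_{ij}f_i$, then $[g_j]=[f_i]\circ(1_A\otimes\beta)$, so mixtures of mixtures are computed in the usual way too.

It follows that the formal multiples $af$, where $a\ge0$ is the \emph{mass} and all the $0f$ are identified, form a commutative monoid with an action of $\R_{\ge0}$ under
\[
af+bg=(a+b)\Bigl(\frac a{a+b}f+\frac b{a+b}g\Bigr).
\]
We call it the \emph{cone} of morphisms $A\fun B$. Let $W(X)$ be the group completion of the cone of states on $X$. This is a real vector space, and two states $p,p'$ have the same image in it if and only if $p+r=p'+r$ for some $r$ in the cone. Any map from states to a real vector space that preserves mixtures extends linearly to $W(X)$.

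\begin{defn}
The \emph{ring of scalars} of $\M$ is $K=W(2)/\R\no$. The image $\wt c\in K$ of a coin $c$ is its \emph{weight}. Multiplication is the bilinear extension of
\[
\wt c\wt{c'}=\wt{\wedge\circ(c\otimes c')},
\]
where $\wedge:2\otimes2\fun2$ is conjunction. The \emph{distribution} of a state $p$ on a finite set $X$ is the function $p(x)=\wt{\chi_{\{x\}}\circ p}$. The \emph{matrix} of a morphism $f:X\fun Y$ between finite sets is $f(y|x)=(f\circ x)(y)$.
\end{defn}

The multiplication is well defined because $\wedge\circ(c\otimes c')$ preserves mixtures in each argument and equals $\no$ if either argument does. The laws of conjunction make $K$ a commutative $\R$-algebra with unit $\wt\yes$.

\begin{lem}\label{lem:matrix}
The matrix of a morphism between finite sets belongs to $\FS_K$. Passing to matrices preserves composition, monoidal products and mixtures, and an ordinary morphism has its usual entries.
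\end{lem}

\begin{proof}
The claims about mixtures, products and ordinary morphisms are immediate from the definitions. Let $g:X\fun2$ be ordinary, and put $g_x=g(\yes|x)$. The equation
\[
g+\sum_xg_x(\no\circ\epsilon_X)=\sum_xg_x\chi_{\{x\}}+\no\circ\epsilon_X
\]
holds entrywise, and hence in the cone. Composing with a state $p$ and taking weights, we get
\begin{equation}\label{eq:exp}
\wt{g\circ p}=\sum_xg(\yes|x)\,p(x).
\end{equation}
In particular $\sum_xp(x)=1$, and composition with an ordinary morphism on the left is given by matrix multiplication. For an arbitrary $f:X\fun Y$, we have by cases
\[
f=\mathrm{ev}\circ\Bigl(1_X\otimes\bigotimes_{x\in X}(f\circ x)\Bigr),
\]
where $\mathrm{ev}:X\otimes Y^X\fun Y$ is the ordinary evaluation map. Therefore
\[
(f\circ p)(y)=\sum_xp(x)\sum_{\phi:\,\phi(x)=y}\ \prod_{x'}f(\phi(x')|x')=\sum_xp(x)f(y|x).\qedhere
\]
\end{proof}

A state need not be determined by its distribution. The next lemma shows that a little noise repairs this. Its halving step is a standard argument on abstract convex sets; compare \cite{Neumann}.

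\begin{defn}
A state on a finite set is \emph{interior} if it has the form $\alpha u+(1-\alpha)p$ for some state $p$ and some $0<\alpha<1$.
\end{defn}

\begin{lem}\label{lem:cancel}
Two interior states with the same distribution are equal. Moreover, $K\ne0$.
\end{lem}

\begin{proof}
We first show that, if $p,p'$ are any states on $X$ with the same distribution, then
\begin{equation}\label{eq:noise}
p+Tu=p'+Tu\qquad\text{for every }T>0.
\end{equation}
We may assume $|X|\ge2$. The coins $\chi_{\{x\}}\circ p$ and $\chi_{\{x\}}\circ p'$ have the same weight and the same mass, so they agree in $W(2)$. Fix $x_0\in X$ and let $j_x:2\fun X$ send $\no$ to $x_0$ and $\yes$ to $x$. The equation
\[
\sum_{x\ne x_0}j_x\circ\chi_{\{x\}}=1_X+(|X|-2)(x_0\circ\epsilon_X)
\]
holds entrywise. Hence $p$ and $p'$ agree in $W(X)$, say $p+r=p'+r$. The powers of a cyclic permutation $\sigma$ of $X$ add up to $|X|(u\circ\epsilon_X)$. So adding $\sigma\circ r,\dots,\sigma^{|X|-1}\circ r$ to both sides gives $p+Tu=p'+Tu$ for some $T\ge0$. This equation implies
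\[
2p+Tu=p+p'+Tu=2p'+Tu,
\]
and so it also holds for $T/2$. It clearly persists when $T$ is increased, and (\ref{eq:noise}) follows.

Two interior states can be written as $\alpha u+(1-\alpha)p$ and $\alpha u+(1-\alpha)p'$ with a common $\alpha$, since $\alpha$ may always be decreased. If their distributions agree, so do those of $p$ and $p'$, and (\ref{eq:noise}) applies. Finally, if $K=0$ then (\ref{eq:noise}) gives $\yes+u=\no+u$, contradicting the faithfulness of $\iota$.
\end{proof}

We may thus regard $\R$ as a subring of $K$.

\begin{defn}
A \emph{negative coin} is a coin whose weight is a negative real number.
\end{defn}

\begin{lem}\label{lem:boot}
Suppose that $\M$ has a negative coin. Then every $\mu:X\fun K$ with $\sum_x\mu(x)=1$ is the distribution of a state of the form $\frac12u+\frac12p$.
\end{lem}

\begin{proof}
The set $\mathcal W$ of weights of coins contains $0$, is convex, and is closed under products and under $k\mapsto1-k$. If $-a\in\mathcal W$ with $a>0$, then $\mathcal W$ contains every power of $1+a$, hence $[0,\infty)$, hence $\R$. So $\mathcal W$ is a linear subspace of $K$. As it spans $K$, we have $\mathcal W=K$.

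Assume $|X|\ge2$ and put $\mu'=2\mu-u$. For $x\ne x_0$ choose a coin $c_x$ of weight $(|X|-1)\mu'(x)$, and let $p$ be the uniform mixture of the states $j_x\circ c_x$. Its distribution agrees with $\mu'$ away from $x_0$, and therefore at $x_0$ as well.
\end{proof}

\section{Causal theories with hidden variables}\label{sec:cau}

\subsection{Models and tables}
Let $G$ be a finite DAG with vertex set $V$, and let $O\subseteq V$ be the set of \emph{observed} vertices. The other vertices are \emph{hidden}; they are allowed to have parents. Each $v\in O$ comes with a finite set $X_v$ with at least two elements, and $X_C=\prod_{v\in C}X_v$ for $C\subseteq O$.

The causal theory $\cau(G)$ is the free Markov category with one mechanism $\kappa_z:\pa(z)\fun z$ for each vertex $z$ \cite{Fong, YZ}. A \emph{model} of $G$ in $\M$ is a strong Markov functor $\cau(G)\fun\M$ that sends each $v\in O$ to $X_v$. It amounts to a choice of arbitrary objects for the hidden vertices and arbitrary morphisms for the mechanisms.

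For disjoint $w,t\subseteq O$, the \emph{causal effect} $[w\|t]:X_t\fun X_w$ is obtained as follows \cite[Definition~3.6]{YZ}. Connect the mechanisms according to $G$, replace those of the vertices in $t$ by input wires, and discard all outputs outside $w$. In particular, $[w\|t]$ is a marginal of $[O\mi t\|t]$. In $\FS$ it is $P(x_w\,|\,do(x_t))$.

\begin{defn}
A \emph{table} for $G$ is a list of pairs $(w,t)$ of disjoint subsets of $O$, together with an ordinary stochastic matrix $X_t\fun X_w$ for each pair. It is
\begin{itemize}
\item \emph{realizable in $\M$} if, in some model of $G$ in $\M$, each listed effect $[w\|t]$ is equal to the given morphism;
\item \emph{classical} if it is realizable in $\FS$;
\item \emph{strictly positive} if all its entries are;
\item \emph{complete} if $w=O\mi t$ for each listed pair.
\end{itemize}
\end{defn}

An observational distribution is a complete table with the single pair $(O,\emptyset)$. Note that the effects not listed in a table are not required to be ordinary, and neither are the mechanisms.

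\subsection{The equality constraints}

\begin{nota}
For $z\in V$, let $L(z)$ consist of $z$ and of the hidden vertices that have a directed path to $z$ whose interior vertices are all hidden. Let $\pa^*(z)$ be the set of observed vertices that are parents of members of $L(z)$, and put $\pa^*(C)=\bigcup_{v\in C}\pa^*(v)$.

Distinct $a,b\in O$ are \emph{confounded} if $L(a)\cap L(b)\neq\emptyset$. The \emph{districts} of $C\subseteq O$ are the connected components of the graph that this relation induces on $C$, and $C$ is \emph{connected} if it has exactly one district. A \emph{sink} of $C$ is a member of $C\mi\pa^*(C)$.
\end{nota}

For a model of $G$ in $\M$, define $Q_C:X_O\fun K$ by taking matrix entries:
\[
Q_C(x)=[C\|O\mi C](x_C\,|\,x_{O\mi C}).
\]
We call $Q=(Q_C)_{C\subseteq O}$ the \emph{family} of the model. It determines the matrices of all effects, since
\begin{equation}\label{eq:entries}
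[w\|t](x_w|x_t)=\sum_{x_{O\mi(w\cup t)}}Q_{O\mi t}(x).
\end{equation}

For $x\in X_O$, let $\Phi^x$ be the state on $X_O$ obtained from the diagram of $[O\|\emptyset]$ by \emph{freezing} each observed vertex $a$ at $x_a$. This means that the children of $a$ receive the constant $x_a$, while the value produced by $\kappa_a$ goes only to the output.

\begin{lem}\label{lem:freeze}
The coin $\chi_{\{x_C\}}\circ[C\|O\mi C]\circ x_{O\mi C}$ is equal to the coin that tests whether the outputs of $\Phi^x$ in $C$ are $x_C$.
\end{lem}

\begin{proof}
In the first coin, the children of $a\in O\mi C$ already receive $x_a$. We freeze the vertices $a\in C$ one at a time. Arrange the boxes in a topological order and cut the diagram just after $\kappa_a$. The coin is then a state on some $A\otimes X_a$, followed by the morphism $A\otimes X_a\fun2$ that takes the conjunction of the test $\chi_{\{x_a\}}$ with some $g:A\otimes X_a\fun2$. Freezing $a$ replaces the second argument of $g$ by $x_a$. In the case $x_a$ this changes nothing. In every other case the conjunction is $\no\circ\epsilon_A$, both before and after. So the morphism is unchanged.
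\end{proof}

\begin{defn}
A collection $\mathcal S$ of subsets of $O$ is \emph{closed} if, with each $C$, it contains the districts of $C$ and the sets $C\mi\{v\}$ for the sinks $v$ of $C$. A family of functions $Q_C:X_O\fun K$, indexed by a closed $\mathcal S$, is \emph{coherent} if for all $C\in\mathcal S$:
\begin{enumerate}
\item[(E1)] $Q_C(x)$ depends only on the coordinates in $C\cup\pa^*(C)$;
\item[(E2)] $Q_C$ is the product of the $Q_D$ over the districts $D$ of $C$ (so $Q_\emptyset=1$);
\item[(E3)] $\sum_{x_v}Q_C(x)=Q_{C\mi\{v\}}(x)$ for each sink $v$ of $C$.
\end{enumerate}
A strictly positive complete table is \emph{nested Markov} if its matrices are the members $Q_{O\mi t}$ of a real-valued coherent family on the smallest closed collection containing the listed sets $O\mi t$.
\end{defn}

These are the equalities of Tian and Pearl \cite{TP}. For a single observational distribution, the definition is the recursive factorization that defines the nested Markov model \cite{Evans, ER, RERS}.

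\begin{prop}\label{prop:coherent}
The family of every model of $G$ in $\M$ is coherent. Every strictly positive complete table that is realizable in $\M$ is nested Markov.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:freeze}, $Q_C(x)$ is the value at $x_C$ of the distribution of the marginal $\Phi^x_C$ of $\Phi^x$ on $X_C$. After discarding, this marginal involves only the boxes in $\bigcup_{v\in C}L(v)$ and the constants $x_{\pa^*(C)}$. This gives (E1) and (E3). Different districts share no box, so $\Phi^x_C$ is the monoidal product of the $\Phi^x_D$, which gives (E2).

For the second claim, it suffices to show that the property of being real and strictly positive passes from $Q_C$ to $Q_{C\mi\{v\}}$ for a sink $v$, and to $Q_D$ for a district $D$. The former is clear from (E3). For the latter, list $C$ topologically as $v_1,\dots,v_k$ and put $C_i=\{v_1,\dots,v_i\}$. Each $Q_{C_i}$ is real and strictly positive by (E3). By (E2) it is the product of the $Q_{C_i\cap D}$ over the districts $D$ of $C$, so all these factors take invertible values in $K$. Telescoping, we obtain
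\[
Q_D=\prod_{v_i\in D}\frac{Q_{C_i\cap D}}{Q_{C_{i-1}\cap D}}=\prod_{v_i\in D}\frac{Q_{C_i}}{Q_{C_{i-1}}}.\qedhere
\]
\end{proof}

\subsection{Classical models}\label{subsec:classical}
Put $[n]=\{1,\dots,n\}$. An \emph{array} of order $n$ is a list $R$ of functions
\[
R_v:[n]^{L(v)}\times X_{\pa^*(v)}\fun X_v,\qquad v\in O.
\]
We write $R_v(i,x)$ for $i\in[n]^V$ and $x\in X_O$, ignoring the irrelevant coordinates. An array, together with a probability law on $[n]$ for each vertex, defines a model in $\FS$. Each vertex $z$ draws an index $i_z$; a hidden vertex passes on its index and everything that it receives; an observed vertex $v$ applies $R_v$. The family of this model is the expectation over $i$ of
\begin{equation}\label{eq:Y}
Y_{C,x}(i,R)=\prod_{v\in C}\ind{R_v(i,x)=x_v}.
\end{equation}
We denote it by $Q^R$ when all the laws are uniform.

Let $\mathcal C(G)$ be the set of families of models of $G$ in $\FS$. It is compact, by the following argument from \cite{RGW}. A stochastic matrix is a mixture of functions, so every such family arises from an array of some order. The family is an affine function of the law of each single index. By Carath\'eodory's theorem, applied to one vertex after another, we may take $n=J+1$, where $J$ is the number of coordinates of a family. Thus $\mathcal C(G)$ is a finite union of continuous images of a product of simplices.

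\section{Negative coins and the dichotomy}\label{sec:main}

We first show that every strict classical inequality has a counterpart in every $\M$: the quantity that is classically positive is, up to a positive factor, the weight of a coin. The construction follows \cite{WSF, NW}.

\begin{prop}\label{prop:cert}
Let $f$ be a real polynomial in the coordinates $Q_C(x)$ that is strictly positive on $\mathcal C(G)$, and let $B$ be the sum of the absolute values of its coefficients. If $Q$ is the family of a model of $G$ in $\M$, then $f(Q)/B$ is the weight of a coin.
\end{prop}

\begin{proof}
Fix $n$ and form the following string diagram. It has a box $z[i,x]$, labelled by $\kappa_z$, for each $z\in V$, $i\in[n]^V$ and $x\in X_O$. Two boxes $z[i,x]$ and $z[i',x']$ are the same if $i,i'$ agree on $L(z)$ and $x,x'$ agree on $\pa^*(z)$. The box $z[i,x]$ receives the constant $x_a$ for each observed parent $a$, and a duplicate of the output of $h[i,x]$ for each hidden parent $h$. This is well defined, because $L(h)\subseteq L(z)$ and $\pa^*(h)\subseteq\pa^*(z)$ for such $h$. The outputs of the boxes at the observed vertices form a state $\rho$ on the finite set of arrays of order $n$.

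For fixed $i$ and $x$, the boxes $z[i,x]$, $z\in V$, form a copy of the diagram of $\Phi^x$. Call $i^1,\dots,i^k\in[n]^V$ \emph{disjoint} if any two of them differ in every coordinate. Since $z\in L(z)$, disjoint indices have no box in common. So the marginal of $\rho$ on the entries $R_v(i^l,x^l)$, for $v\in O$ and $l\le k$, is $\Phi^{x^1}\otimes\dots\otimes\Phi^{x^k}$. By Lemmas~\ref{lem:matrix} and \ref{lem:freeze}, for disjoint indices we have
\begin{equation}\label{eq:moments}
\sum_R\rho(R)\prod_{l\le k}Y_{C_l,x^l}(i^l,R)=\prod_{l\le k}Q_{C_l}(x^l).
\end{equation}

Let $k\ge1$ bound the degree of $f$, and order the factors of each monomial. Define the real number $F(i^1,\dots,i^k;R)$ by replacing the $l$th factor $Q_C(x)$ of each monomial by $Y_{C,x}(i^l,R)$. Then $|F|\le B$. The average of $F$ over all $k$-tuples of indices is $f(Q^R)$, which is at least $\eta=\min_{\mathcal C(G)}f>0$. The proportion of tuples that are not disjoint is at most $k^2|V|/n$. Take $n>Bk^2|V|/\eta$. Then the average $\bar F(R)$ of $F$ over the disjoint tuples lies in $[0,B]$ for every $R$.

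Let $g$ be the ordinary morphism from arrays to $2$ with $g(\yes|R)=\bar F(R)/B$. By (\ref{eq:exp}) and (\ref{eq:moments}), the coin $g\circ\rho$ has weight $f(Q)/B$.
\end{proof}

Next we show that matrices over $K$ are subject to no constraint other than coherence.

\begin{lem}\label{lem:signed}
Every coherent $K$-valued family on a closed collection $\mathcal S$ is the restriction to $\mathcal S$ of the family of a model of $G$ in $\FS_K$.
\end{lem}

\begin{proof}
A \emph{term} $\tau$ consists of a connected set $D_\tau\subseteq O$, a spanning tree $T_\tau$ of $D_\tau$ whose edges are confounded pairs, and, for each $v\in D_\tau$, a $K$-valued function $\phi^\tau_v$ of $x_v$ and $x_{\pa^*(v)}$ such that $\sum_{x_v}\phi_v^\tau=0$. Put $\phi^\tau=\prod_{v\in D_\tau}\phi^\tau_v$.

Each finite list $\mathcal T$ of terms defines a model. For every confounded pair $e=\{a,b\}$, a chosen vertex of $L(a)\cap L(b)$ draws a pair of labels $(\xi_{e,a},\xi_{e,b})$ from $(\mathcal T\cup\{*\})^2$. These pairs are independent, with the signed law
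\[
\omega_*\otimes\omega_*+\sum_{\tau\in\mathcal T}(\omega_\tau-\omega_*)\otimes(\omega_\tau-\omega_*),
\]
where $\omega$ denotes a point mass. For $\tau,\tau'\in\mathcal T$, each of the indicators $\ind{\xi_{e,a}=\tau}$ and $\ind{\xi_{e,b}=\tau'}$ has expectation $0$. Their product has expectation $1$ if $\tau=\tau'$, and $0$ otherwise. Hidden vertices pass on everything that they draw or receive. An observed vertex $v$ therefore has access to $x_{\pa^*(v)}$ and to all $\xi_{e,v}$, and we give it the mechanism
\[
\kappa_v=\frac1{|X_v|}+\sum_{\tau:\,v\in D_\tau}\phi_v^\tau\prod_{e\in T_\tau:\,v\in e}\ind{\xi_{e,v}=\tau}.
\]
Its columns sum to $1$.

The member $Q'_C$ of the family of this model is the expectation of $\prod_{v\in C}\kappa_v$. Expand the product, so that each $v\in C$ selects either the constant or a term. If $v$ selects $\tau$, the expectation vanishes unless every neighbor of $v$ in $T_\tau$ belongs to $C$ and selects $\tau$ too. Hence
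\begin{equation}\label{eq:pack}
Q'_C=\sum_{\mathcal P}\ \prod_{\tau\in\mathcal P}\phi^\tau\prod_{v\in C\mi\bigcup_{\tau\in\mathcal P}D_\tau}\frac1{|X_v|},
\end{equation}
where $\mathcal P$ ranges over the sets of terms in $\mathcal T$ whose $D_\tau$ are pairwise disjoint subsets of $C$. This formula shows that $Q'$ is coherent. It also shows that appending a term $\tau$ adds $\phi^\tau$ to $Q'_{D_\tau}$, and does not change $Q'_C$ unless $C\supseteq D_\tau$.

Let $Q$ be the given family. Starting from the empty list, we treat the connected sets $D\in\mathcal S$ in order of increasing size, appending terms with $D_\tau=D$ so as to achieve $Q'_D=Q_D$. This does not disturb the sets treated earlier, and agreement on the disconnected members of $\mathcal S$ follows from (E2).

When $D$ is reached, the two families agree on all smaller members of $\mathcal S$. Let $Z$ be the set of sinks of $D$, so that $D\cup\pa^*(D)$ is the disjoint union of $Z$ and $\pa^*(D)$. By (E1), the difference $\Delta=Q_D-Q'_D$ depends only on these coordinates. By (E3), its sum over $x_v$ is zero for each $v\in Z$. Thus
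\[
\Delta(x)=\sum_{y\in X_{Z\cup\pa^*(D)}}\Delta(y)\prod_{v\in Z}\Bigl(\ind{x_v=y_v}-\frac1{|X_v|}\Bigr)\prod_{a\in\pa^*(D)}\ind{x_a=y_a}.
\]
It remains to write each summand as some $\phi^\tau$ with $D_\tau=D$. For $v\in Z$, let $\psi_v$ be the displayed factor at $v$. For $v\in D\mi Z$, choose a real function $\psi_v$ on $X_v$ that has sum zero and vanishes nowhere, which is possible since $|X_v|\ge2$. As $D\mi Z\subseteq\pa^*(D)$, the summand has the form
\[
\Delta(y)\prod_{v\in D}\psi_v(x_v)\prod_{a\in\pa^*(D)}g_a(x_a).
\]
Multiply each $g_a$ into the factor of one $v\in D$ with $a\in\pa^*(v)$, and multiply $\Delta(y)$ into any one factor. The resulting factor at $v$ is a function of $x_v$ and $x_{\pa^*(v)}$ whose sum over $x_v$ is still zero, as required.
\end{proof}

\begin{thm}\label{thm:main}
Let $\M$ be a Markov category that extends finite probability, with ring of scalars $K$.
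\begin{enumerate}
\item Suppose that $\M$ has no negative coin. Then, for every $G$, a table is realizable in $\M$ if and only if it is classical.
\item Suppose that $\M$ has a negative coin. Then, for every $G$, a strictly positive complete table is realizable in $\M$ if and only if it is nested Markov. An arbitrary strictly positive table is realizable in $\M$ if and only if its entries are given by \textup{(\ref{eq:entries})} for some coherent $K$-valued family on all subsets of $O$.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), a classical table is realizable in $\M$ by applying $\iota$. Conversely, suppose that a model in $\M$, with family $Q$, realizes a table that is not classical. Let $p_j$ be the entries of the table and $\ell_j$ the corresponding linear forms (\ref{eq:entries}). By compactness, $\sum_j(\ell_j-p_j)^2$ has a minimum $d>0$ on $\mathcal C(G)$. The polynomial
\[
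f=\sum_j(\ell_j-p_j)^2-\frac d2
\]
is strictly positive on $\mathcal C(G)$, whereas $f(Q)=-d/2$ in $K$. Proposition~\ref{prop:cert} then yields a negative coin.

For (2), both ``only if'' claims follow from Proposition~\ref{prop:coherent}. For the ``if'' claims, Lemma~\ref{lem:signed} gives a model in $\FS_K$ whose listed effects are the matrices of the table. By Lemma~\ref{lem:boot} and definition by cases, each of its mechanisms is the matrix of a morphism of $\M$ of the form
\[
\kappa_z=\tfrac12(u\circ\epsilon)+\tfrac12\kappa'_z.
\]
These morphisms define a model in $\M$. By Lemma~\ref{lem:matrix}, its listed effects have the right matrices. We must show that they are the right morphisms.

Fix a listed pair $(w,t)$ and a value $x_t$. Each mechanism occurs at most once in the diagram of $[w\|t]$. So we may expand the state $[w\|t]\circ x_t$ as a mixture, choosing one of the two summands in each mechanism. The choice of $u\circ\epsilon$ everywhere contributes the uniform state on $X_w$ with positive coefficient. Hence $[w\|t]\circ x_t$ is interior. The corresponding column of the table is interior too, being strictly positive. The two states have the same distribution, so they are equal by Lemma~\ref{lem:cancel}. Comparing by cases over $x_t$ completes the proof.
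\end{proof}

Both alternatives occur: $\FS$ falls under the first and $\FS_\R$ under the second. In the second, the set of realizable strictly positive complete tables does not depend on $K$. So these tables distinguish exactly two kinds of semantics.

\section{The probabilistic content of the inequality constraints}\label{sec:ineq}

We use two familiar graphs, each with binary observed variables and one hidden vertex $h$. The \emph{bow} has the arrows $x\to y$ and $x\leftarrow h\to y$. Its classical tables for $[xy\|\emptyset]$ and $[y\|x]$ satisfy the \emph{natural bound}
\begin{equation}\label{eq:natural}
P(x,y)\le P(y\,|\,do(x)),
\end{equation}
as one sees from (\ref{eq:Y}). The \emph{Bell graph} has the arrows $x\to a\leftarrow h\to b\leftarrow y$. Its classical tables for $[ab\|xy]$ satisfy the \emph{CHSH inequality} \cite{CHSH}
\begin{equation}\label{eq:chsh}
\sum_{a,b,x,y}(-1)^{a+b+xy}P(a,b\,|\,do(x,y))\le2.
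\end{equation}

\begin{cor}\label{cor:one}
For a Markov category $\M$ that extends finite probability, the following are equivalent.
\begin{enumerate}
\item For every $G$, every table realizable in $\M$ is classical.
\item All tables for the bow that are realizable in $\M$ satisfy \textup{(\ref{eq:natural})}.
\item All tables for the Bell graph that are realizable in $\M$ satisfy \textup{(\ref{eq:chsh})}.
\item For some $G$, some strictly positive nested Markov table is not realizable in $\M$.
\item $\M$ has no negative coin.
\end{enumerate}
Moreover, the supremum of the left side of \textup{(\ref{eq:chsh})} over the tables realizable in $\M$ is either $2$ or $4$.
\end{cor}

\begin{proof}
Clearly (1) implies (2) and (3). Theorem~\ref{thm:main} shows that (4) implies (5) and that (5) implies (1). For the bow, the table with $P(x,y)=1/4$ and $P(y=1\,|\,do(x))=1/8$ is nested Markov and violates (\ref{eq:natural}), so (2) implies (4). For the Bell graph, the table
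\begin{equation}\label{eq:PR}
P(a,b\,|\,do(x,y))=\tfrac14\bigl(1+\gamma(-1)^{a+b+xy}\bigr),\qquad 0\le\gamma<1,
\end{equation}
is nested Markov and gives the value $4\gamma$ in (\ref{eq:chsh}). So (3) implies (4). If the conditions hold, the supremum is the classical value $2$. If they fail, all the tables (\ref{eq:PR}) are realizable, and it is $4$.
\end{proof}

The quantum supremum is $2\sqrt2$ \cite{Cirelson}. Hence no Markov category that extends finite probability realizes exactly the quantum correlations, whatever objects it offers as hidden variables. Clause (4) also shows that there is nothing special about our two examples. Any inequality that is valid classically and excludes some strictly positive nested Markov table, such as the instrumental inequality, could take their place.

We now relate the dichotomy to two axioms from \cite[\S11]{Fritz}, neither of which mentions numbers. For $g:X\fun Y$, write $\hat g=(1_X\otimes g)\circ\delta_X$.

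\begin{defn}
A Markov category is
\begin{itemize}
\item \emph{positive} if $\hat g\circ f=(f\otimes(g\circ f))\circ\delta$ whenever $g\circ f$ is deterministic;
\item \emph{causal} if $\hat h_1\circ g\circ f=\hat h_2\circ g\circ f$ always implies $(1\otimes\hat h_1)\circ\hat g\circ f=(1\otimes\hat h_2)\circ\hat g\circ f$.
\end{itemize}
\end{defn}

A Markov category with conditionals is causal \cite[Proposition~11.34]{Fritz}. A causal one is positive, but not conversely \cite{Dilations}.

\begin{thm}\label{thm:axioms}
Let $\M$ be a Markov category that extends finite probability.
\begin{enumerate}
\item If $\M$ is causal, in particular if it has conditionals, then every table realizable in $\M$ is classical.
\item If $\M$ is positive, then every table realizable in $\M$ has the same zero entries as some classical table.
\end{enumerate}
There is also a positive $\M$ in which every strictly positive nested Markov table, for every $G$, is realizable.
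\end{thm}

\begin{proof}
For (1), suppose that $\M$ has a negative coin. By Lemma~\ref{lem:boot} it has a coin $c$ of weight $-1/2$. Put $f=u$, and define $g:2\fun2$ by $g\circ\no=u$ and $g\circ\yes=c$. Then $g\circ f=\frac12u+\frac12c$ has weight $0$. Let $h_1,h_2:2\fun2$ be the ordinary morphisms with
\[
h_1(\yes|\no)=h_2(\yes|\no)=h_1(\yes|\yes)=\tfrac12,\qquad h_2(\yes|\yes)=\tfrac13.
\]
The two states $\hat h_k\circ g\circ f$ have the same distribution. They are interior, because the states $\hat h_k\circ u$ are ordinary and strictly positive. So they are equal, by Lemma~\ref{lem:cancel}. But the distributions of the two states $(1\otimes\hat h_k)\circ\hat g\circ f$ take the values $1/8$ and $1/12$ at $(\no,\yes,\yes)$. Thus $\M$ is not causal, and (1) follows from Theorem~\ref{thm:main}.

For (2), we adapt the possibilistic use of inflation in \cite{WSF}. Call an event $E$ \emph{null} for a state $p$ if $\chi_E\circ p=\no$. For such $E$, positivity gives $\hat\chi_E\circ p=p\otimes\no$. Composing with the function $(y,b)\mapsto\chi_{E'}(y)\wedge\neg b$, we obtain $\chi_{E'\mi E}\circ p=\chi_{E'}\circ p$ for every event $E'$. Therefore subsets and finite unions of null events are null.

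Take a model realizing the table, and let $\rho$ be the state on arrays from the proof of Proposition~\ref{prop:cert}, with $n$ at least the number of entries of the table. Consider an entry $p_j$, belonging to $(w,t,x_w,x_t)$. For $i\in[n]^V$, let $E_j(i)$ be the set of arrays $R$ such that $Y_{O\mi t,x}(i,R)=1$ for some $x$ extending $(x_w,x_t)$. There is at most one such $x$, by acyclicity. In the classical model $Q^R$, the $j$th entry is the proportion of indices $i$ with $R\in E_j(i)$.

If $p_j=0$, then every singleton $\{x_{O\mi t}\}$ extending $x_w$ is null for $[O\mi t\|t]\circ x_t$. By Lemma~\ref{lem:freeze}, $E_j(i)$ is then null for $\rho$. So the union $N$ of the $E_j(i)$, over all $i$ and all $j$ with $p_j=0$, is null. Choose disjoint indices $i^j$ for the nonzero entries. By (\ref{eq:entries}) and (\ref{eq:moments}), the distribution of $\rho$ gives the event $\bigcap_{p_j\ne0}E_j(i^j)$ the value $\prod_{p_j\ne0}p_j\ne0$. This event therefore contains an array $R\notin N$, and the table of $Q^R$ has the required zeros.

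For the last claim, let $S=\R\cup\{o\}$ be the semiring obtained from $\R$ by adjoining a new zero, so that $o+s=s$ and $o\cdot s=o$. Embed $\R_{\ge0}$ in $S$ by sending $0$ to $o$ and fixing the positive numbers. Then $\FS_S$ extends finite probability. A sum in $S$ is $o$ only if all its summands are, and a product is $o$ only if some factor is. It follows that the deterministic morphisms are the functions. It also follows that, if $g\circ f$ is a function sending $a$ to $z$, then $g\circ y=z$ whenever $f(y|a)\ne o$. So $\FS_S$ is positive, as is also a case of a criterion in \cite{Dilations}. Finally, let $c$ be the coin with entry $-1$ at $\yes$ and $2$ at $\no$. Then $\frac13c+\frac23\yes$ is the ordinary coin of weight $1/3$, so $\wt c=-1$, and Theorem~\ref{thm:main} applies.
\end{proof}

The second alternative of Theorem~\ref{thm:main} identifies the realizable tables independently of $\M$ only when they are strictly positive and complete. Neither condition can be dropped.

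\begin{exam}
Putting $\gamma=1$ in (\ref{eq:PR}) gives the Popescu--Rohrlich box \cite{PR}. It is realizable in $\FS_\R$, by Lemma~\ref{lem:signed}. No classical table has its support, since no functions $a(x)$, $b(y)$ satisfy $a(x)+b(y)\equiv xy \pmod 2$ for all $x,y$. So it is not realizable in the positive category $\FS_S$ above. Both categories have negative coins.
\end{exam}

\begin{exam}
Let $G$ consist of a binary vertex $b$ with three children $s_1,s_2,s_3$ taking the values $\pm1$, all four being observed. Consider the incomplete table that lists only
\[
P(s_1,s_2,s_3)=\tfrac18\bigl(1-\gamma(s_1s_2+s_1s_3+s_2s_3)\bigr),\qquad0<\gamma<\tfrac13.
\]
It is realized in $\FS_{\mathbb C}$ by a uniform $b$ and conditional means $\pm\sqrt{-\gamma}$. Suppose that it were realized in $\FS_\R$. Let $\pi$ be the weight of $b=1$, and let $d_k$ be the difference of the two conditional means of $s_k$. Computing covariances and the third mixed central moment gives
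\[
\pi(1-\pi)d_kd_l=-\gamma\quad(k\ne l),\qquad\pi(1-\pi)(1-2\pi)d_1d_2d_3=0.
\]
Hence $\pi=1/2$ and $(d_1d_2d_3)^2=-64\gamma^3$, which is impossible. So the ring $K$ does matter for incomplete tables.
\end{exam}

\section{Conclusion}\label{sec:con}

We have classified the Markov categories that extend finite probability by what they allow hidden variables to do. For strictly positive joint distributions of finite variables, the nested Markov equalities are exactly the constraints that hold in all of them. The remaining constraints stand or fall together. They all follow from the natural bound for two binary variables, and they all follow from the causality axiom. This makes precise, for hidden variable models, the division between a causal core and a probabilistic remainder proposed in \cite{YZ}. It also means that any classical bound on a causal effect may be applied, without a new proof, to the ordinary tables of any such category with conditionals.

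Two questions remain. Theorem~\ref{thm:axioms} gives a necessary condition for a table with zeros to be realizable in some positive category, and we do not know an exact one. We also do not know what replaces the dichotomy when definition by cases is unavailable. Both Lemma~\ref{lem:freeze} and the construction of the scalars depend on that assumption.

\end{document}
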